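# Fault Models That Admit Linear Residual Generators in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*:

A linear residual generator for fault estimation is designed for one fault exo-system at a time. We ask which exo-systems a given nonlinear plant can accommodate. The plant is smooth, is affine in a scalar fault and in the disturbances, and has $n$ states and $p$ outputs. The generator must satisfy the exact functional observer and disturbance decoupling conditions. We prove that generators exist for polynomial faults of every degree if and only if they exist for all exo-systems, of all orders, with spectrum in some fixed disc about the origin. We also prove that if they exist for a positive-measure set of exo-systems of order $n+p+1$, then they exist for almost every exo-system of every order $r$. In that case the least combined order of generator and exo-system generically grows like an integer power of $r$. Both results rest on a rigidity property: under either hypothesis, a linear combination of the outputs and their derivatives is produced by a triangular bilinear system driven by the fault alone. Examples show the limits of the results, and a reactor illustrates the design.

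*Keywords*: Fault estimation, residual generators, exo-systems, parity relations, finite Volterra series

# 1. Introduction

Estimating the size of a fault usually begins with an assumption about its shape: a bias, a drift or an oscillation. This assumption is uncertain and may have to be revised. It is therefore useful to know whether a diagnosis scheme can be redesigned for a richer class of faults, and how much larger it must become.

For linear plants the answer follows from parity relations (Chow & Willsky, 1984; Ding, 2008): the modes of the fault only have to avoid certain zeros. For nonlinear plants, Venkateswaran et al. (2022) characterized linear residual generators for detection. Venkateswaran & Kravaris (2023, 2025) extended this to estimation, with necessary and sufficient conditions for a *given* exo-system and a *given* generator order. Those conditions do not say whether success for some exo-systems implies success for others that produce different signals. Without superposition, no such implication is evident.

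We show that such implications hold. If polynomial faults of all degrees admit exact linear generators, so do all sufficiently slow exo-systems, and sinusoids of all but finitely many frequencies. For generic exo-systems, success at the single order $n+p+1$ implies success at all orders. We also determine the growth rate of the least generator order in that case.

The main step is a converse to a classical fact. Triangular bilinear systems have finite Volterra series and turn finitely many exponentials into finitely many exponentials (Brockett, 1976; Crouch, 1981; Rugh, 1981). Related finiteness underlies linear internal models for a fixed exo-system (Huang, 2001). Existing criteria for a bilinear realization assume a finite-dimensional observation space (Fliess & Kupka, 1983), or impose conditions on the whole Lie algebra of the plant (Katayama & Susuki, 2026; Belabbas, 2026, for polynomial systems). We derive the realization and its triangular form from the responses to exo-system signals alone, for smooth plants.

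Section 2 writes the design conditions as one identity. Section 3 proves the rigidity property, derives its consequences and shows their limits. Section 4 treats a chemical reactor.

# 2. Estimable fault models and linear parity relations

Consider the process

$$\dot x=F(x)+G(x)f+\sum_{i=1}^m E_i(x)w_i,\qquad y=H(x)+J(x)f+\sum_{i=1}^m K_i(x)w_i \tag{2.1}$$

with $C^\infty$ data on a nonempty open set $X\subset\mathbb R^n$, output $y\in\mathbb R^p$, scalar fault $f$ and disturbances $w_i$. The fault comes from an observable exo-system $\dot x_o=Rx_o$, $f=Qx_o$. Equivalently, $q(d/dt)f=0$, where $q$ is the characteristic polynomial of $R$.

We call a real monic polynomial $q(\sigma)$ of degree $r\ge1$ a *model of order $r$*, and take $x_o=(f,\dots,f^{(r-1)})$. "Almost every" refers to Lebesgue measure on the coefficients of $q$. The residual generator is

$$\dot z=Az+By,\qquad \hat f=Cz+Dy,\qquad z\in\mathbb R^s. \tag{2.2}$$

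*The design conditions as a single identity*

Let $f_j$ and $w_{i,j}$ be variables standing for the $j$-th derivatives of $f$ and $w_i$. Let $\mathcal O$ be the ring of polynomials in these variables with coefficients in $C^\infty(X)$. Time differentiation along (2.1) is

$$L=L_F+f_0L_G+\sum_i w_{i,0}L_{E_i}+\sum_j f_{j+1}\partial_j+\sum_{i,j}w_{i,j+1}\frac{\partial}{\partial w_{i,j}},\qquad \partial_j=\frac{\partial}{\partial f_j}.$$

It satisfies

$$[\partial_0,L]=L_G,\qquad [\partial_j,L]=\partial_{j-1}\quad(j\ge1). \tag{2.3}$$

Let $I_q$ be the ideal generated by the elements $L^jq(L)f_0$. Passing to $\mathcal O_q=\mathcal O/I_q$ eliminates $f_r,f_{r+1},\dots$ by means of the model.

The functional observer and decoupling conditions of Venkateswaran & Kravaris (2025) say that some smooth $T(x,x_o)$ satisfies

$$LT=AT+By,\qquad f_0=CT+Dy \tag{2.4}$$

for all $x$, $x_o$ and $w$. We call $q$ *estimable* if (2.4) can be met with $A$ Hurwitz and having no eigenvalue in common with $R$. The last requirement is automatic when the model has no decaying modes. For decaying faults it excludes the trivial estimate $\hat f=0$. Let $s(q)$ be the least possible order $s$.

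The next lemma restates Propositions 1 and 2 of that paper with the order left free.

**Lemma 1:** *A model $q$ of order $r$ is estimable if and only if some polynomial row $v\in\mathbb R[\sigma]^{1\times p}$ satisfies*

$$v(L)y=f_0\quad\text{in }\mathcal O_q. \tag{2.5}$$

*The least degree $e(q)$ of such a row satisfies $|s(q)-e(q)|\le r$.*

**Proof**: i) *Necessity*. Let $P=\det(\sigma I-A)$. Eliminating $T$ from (2.4) gives $P(L)f_0=\tilde v(L)y$, where $\tilde v=C\operatorname{adj}(\sigma I-A)B+PD$. Multiply by the inverse of $P$ modulo $q$.

ii) *Sufficiency*. Take any monic Hurwitz $P=\sum\pi_k\sigma^k$ of degree $s=e(q)+r$, coprime to $q$. Put $\tilde v=(P\bmod q)\,v=\sum\tilde v_k\sigma^k$ and

$$T_j=\sum_{k\ge j}L^{k-j}(\pi_kf_0-\tilde v_ky).$$

Then $T_0=0$, $f_0=T_s+\tilde v_sy$ and $LT_j=T_{j-1}-\pi_{j-1}f_0+\tilde v_{j-1}y$. This is (2.4) with $A$ a companion matrix of $P$. Finally, $T$ contains no disturbance variable, since otherwise $LT$ would contain a higher derivative of that disturbance than $AT+By$ does. □

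In particular, divisors of estimable models are estimable. For a linear plant, (2.5) forces $v(L)y=\zeta(L)f_0$ in $\mathcal O$ for some polynomial $\zeta$. The attainable $\zeta$ form an ideal, and $q$ is estimable exactly when it is coprime to the generator of that ideal.

*Finite signals and cascades*

Call $u\in\mathcal O$ *$q$-finite* if $P(L)u\in I_q$ for some nonzero real polynomial $P$. Equivalently, the $L^ku$ span a finite-dimensional real subspace of $\mathcal O_q$. We use three elementary facts.

- The $q$-finite elements form an $L$-invariant real algebra containing every $f_j$.
- If $q$ divides $q'$, then $q'$-finite elements are $q$-finite.
- The image in $\mathcal O_q$ of a $q$-finite element contains no disturbance variable. Otherwise each application of $L$ would introduce a new derivative of that disturbance.

A *cascade space* is a finite-dimensional space $V\subset C^\infty(X)$ with subspaces $0=V_{-1}\subset V_0\subset V_1\subset\cdots$, eventually equal to $V$, such that

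$$L_FV_k\subset V_k,\qquad L_GV_k\subset V_{k-1},\qquad L_{E_i}V=0. \tag{2.6}$$

The constants form a cascade space, and a sum of two cascade spaces is another. An adapted basis $\xi$ of $V$ obeys $\dot\xi=(A_0+fA_1)\xi$, with $A_0$ block triangular and $A_1$ strictly block triangular. Thus $\xi$ has a finite Volterra series in the fault and is unaffected by the disturbances.

# 3. Structure of the set of estimable fault models

If $v$ solves (2.5), then $v(L)y$ is $q$-finite. The following proposition describes the rows that have this property for many models.

**Proposition 1:** *For a polynomial row $v$, the following are equivalent.*

*(a) Some model $q$ of order at least $n$ has infinitely many monic multiples $q'$, each of which has infinitely many monic multiples $q''$ for which $v(L)y$ is $q''$-finite.*

*(b) In $\mathcal O$, $v(L)y=h+\sum_kL^k(h_kf_0)$, where the sum is finite and $h$ and the $h_k$ lie in a cascade space.*

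*(c) $v(L)y$ is $q$-finite for every model $q$.*

The proof uses three lemmas. Write $\mathcal E$ for the ring of real exponential polynomials in $t$. The solutions of any model have a basis whose Wronskian matrix is a matrix exponential, hence invertible over $\mathcal E$.

**Lemma 2:** *If $u\in\mathcal O$ is $q'$-finite for infinitely many monic multiples $q'$ of $q$, then $L_Gu$ and all $\partial_ju$ are $q$-finite.*

**Proof**: On $\mathcal O_q\otimes\mathcal E$ consider the derivation $\tilde L=L+\partial/\partial t$. The elements annihilated by a nonzero polynomial in $\tilde L$ form a ring $\mathcal T$ containing $\mathcal E$. For $\psi\in\mathcal E$ and $g\in\mathcal O$ put

$$\delta_\psi g=\sum_j\partial_jg\otimes\psi^{(j)}\in\mathcal O_q\otimes\mathcal E.$$

By (2.3), $\delta_\psi Lg=\tilde L\delta_\psi g+L_Gg\otimes\psi$. The last term vanishes for $g\in I_q$. Also, if $q$ divides $q'$ and $q'(d/dt)\psi=0$, then $\delta_\psi I_{q'}=0$ by the product rule.

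Choose a monic $P$ with $u'=P(L)u\in I_q$. The preceding facts give $\delta_\psi u'\in\mathcal T$ whenever $\psi$ solves one of the given models $q'$. By linearity, this holds for all solutions of the least common multiple of finitely many of them. These multiples have unbounded degree. Take one whose degree exceeds every index $j$ such that $f_j$ occurs in $u'$, and invert its Wronskian matrix. This shows that every $\partial_ju'$ is $q$-finite.

By (2.3), $\partial_{j+\deg P}\,u'$ equals $\partial_ju$ plus a linear combination of terms $L^k\partial_iu$ with $i>j$. Descending induction shows that every $\partial_ju$ is $q$-finite. The same applies to $Lu$, and $L_Gu=\partial_0Lu-L\partial_0u$. □

For $h\in C^\infty(X)$, let $V(h)$ be the real span of $h$ and its iterated derivatives along $F$ and $G$. The next lemma is a standard type of statement about observation spaces (cf. Wang & Sontag, 1989), proved here in the smooth form that we need.

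**Lemma 3:** *Set $w=0$. Let $Z$ be a vector field in the $x$-directions with coefficients in $C^\infty(X)[f_0,f_1,\dots]$. If $ZL^kh=0$ for $0\le k<n$, then $ZV(h)=0$.*

**Proof**: Take Taylor series at an arbitrary $x^*\in X$, and work over the fraction field of $\mathbb R[[x-x^*]][f_0,f_1,\dots]$. Let $\nabla$ be the row gradient in $x$. The operator

$$\mathcal L\omega=L\omega+\omega\,\frac{\partial(F+f_0G)}{\partial x}$$

obeys the product rule and satisfies $\mathcal L\nabla g=\nabla Lg$. The spans of $\nabla h,\dots,\nabla L^{k-1}h$ therefore increase strictly until they stop. So the span $\Omega$ for $k=n$ is $\mathcal L$-invariant.

Suppose the reduced row echelon basis of $\Omega$ depends on some $f_j$. Take $j$ maximal, and a basis row $\omega$ with $\partial_j\omega\ne0$. The basis is free of $f_{j+1}$, so $\Omega$ is invariant under $\partial_{j+1}$. Hence $\partial_j\omega=\partial_{j+1}\mathcal L\omega\in\Omega$. This row vanishes in every pivot position and so is zero, a contradiction.

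Thus $\Omega$ is invariant under $\partial_0$. If $g\in C^\infty(X)$ and $\nabla g\in\Omega$, then $\nabla L_Fg+f_0\nabla L_Gg\in\Omega$. Applying $\partial_0$ shows that both gradients lie in $\Omega$. So $\nabla V(h)\subset\Omega$. Since $Z$ annihilates $\Omega$, each $Zg$ with $g\in V(h)$ vanishes at $x^*$. □

**Lemma 4:** *Let $q$ have order $r\ge n$. If $h\in C^\infty(X)$ is $q'$-finite for infinitely many monic multiples $q'$ of $q$, then $V=V(h)$ is a cascade space.*

**Proof**: *Step 1: the disturbances do not act on $V$.* For $k\le n$, the only fault variables in $L^kh$ are $f_0,\dots,f_{n-1}$, so reduction modulo $I_q$ does not change it. Being $q$-finite, it is free of disturbances. Hence $L_{E_i}L^kh=0$ for $k<n$, and Lemma 3 gives $L_{E_i}V=0$. We may now set $w=0$.

*Step 2: every element of $V$ is $q$-finite.* Work modulo $I_q$. Let $U$ be the finite-dimensional span of the $L^kh$. By Lemma 2, $L_GU$ lies in a finite-dimensional $L$-invariant space $U'$.

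Define $Z_0=L_G$ and $Z_{j+1}=[L,Z_j]$. These are vector fields in the $x$-directions, and each maps $U$ into $U'$ (a standard device; cf. Belabbas, 2026, Lemma 3.1). Some nontrivial real linear combination $Z$ of them therefore annihilates $U$. For $k<n$, the identity $ZL^kh=0$ involves no reduction modulo $I_q$, so Lemma 3 gives $ZV=0$.

Thus $Z$ vanishes on the $L$-invariant space $\mathcal B=V[f_0,\dots,f_{r-1}]$, and so do its iterated brackets with $L$. The restrictions of the $Z_j$ to $\mathcal B$ consequently span a finite-dimensional space. If $g\in V$ is $q$-finite, the formula

$$L^kL_Gg=\sum_j\binom kjZ_jL^{k-j}g$$

shows that $L_Gg$ is $q$-finite. So is $L_Fg=Lg-f_0L_Gg$. The claim follows by induction, starting from $h$.

*Step 3: $L_G$ lowers the degree in the fault amplitude.* By Step 2, each $g\in V$ evolves from the initial condition $(x,x_o)$ according to a finite sum

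$$g(x(t))=Y_g(t,x,x_o)=\sum_kc_k(t)\,(L^kg)(x,x_o),\qquad c_k\in\mathcal E.$$

This is a polynomial in $x_o$. Let $\nu(g)$ be its degree, so that $\nu(g)\ge0$ unless $g=0$. We claim that

$$\nu(L_Gg)\le\nu(g)-1. \tag{3.1}$$

Fix $x$ and $x_o$, and start from $(x,ax_o)$ with $|a|\le1$. The solutions exist on a common short time interval. Let $\Phi(t,a)$ be the Jacobian of $x(t)$ with respect to the initial plant state. The row $b=\nabla Y_g=\nabla g(x(t))\Phi$ has entries in $\mathcal E[a]$, and $Y_{L_Gg}=b\,\Phi^{-1}G$. If $b=0$, then $Y_{L_Gg}=0$ for these data, so assume $b\neq0$.

Let $\psi$ solve the model $q$. By the variational equation, the derivative of $Y_g$ with respect to the exo-state, in the direction of $\psi$, is

$$\eta_\psi(t,a)=b(t,a)\int_0^t\Phi(\tau,a)^{-1}G(x(\tau))\,\psi(\tau)\,d\tau. \tag{3.2}$$

It lies in $\mathcal E[a]$ and has degree at most $\nu(g)-1$ in $a$.

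The entries of $b$ generate a free $\mathbb R[a]$-module of rank $l$, with $1\le l\le n$. Choose a basis $b_1,\dots,b_l$ with the least sum $N$ of degrees, as in Forney (1975). Its leading coefficients are linearly independent over $\mathbb R$, since a dependence would allow one degree to be lowered.

Let $\mathcal W\eta$ be the Wronskian in $t$ of $b_1,\dots,b_l,\eta$. The coefficients of the differential operator $\mathcal W$ have degree at most $N$ in $a$. The coefficient $W_0$ of $\eta^{(l)}$ has degree exactly $N$, because independent analytic functions have a nonzero Wronskian.

Since $\mathcal Wb=0$, applying $\mathcal W$ to (3.2) removes the integral:

$$\mathcal W\eta_\psi=W_0Y_{L_Gg}\,\psi^{(l-1)}+\sum_{j<l-1}\gamma_j(t,a)\psi^{(j)},$$

where the $\gamma_j$ do not depend on $\psi$. Let $\psi$ run through a basis of solutions of $q$. Since $r\ge l$, inverting their Wronskian matrix expresses $W_0Y_{L_Gg}$ as an $\mathcal E$-linear combination of the $\mathcal W\eta_\psi$. By analyticity this is an identity in the integral domain $\mathcal E[a]$. Its right side has degree at most $N+\nu(g)-1$. As $x$ and $x_o$ were arbitrary, (3.1) follows.

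*Step 4: conclusion.* From $Y_{L_Fg}=\partial Y_g/\partial t-f(t)Y_{L_Gg}$ we get $\nu(L_Fg)\le\nu(g)$. So the spaces $V_k=\{g\in V:\nu(g)\le k\}$ satisfy (2.6), and $V_{\nu(h)}=V$.

Setting $x_o=0$ in Step 2 shows that each $g\in V$ has a finite-dimensional $L_F$-orbit. By induction, the iterated derivatives of $h$ with exactly $k$ factors $L_G$ span a finite-dimensional space. They vanish for $k>\nu(h)$, so $V$ is finite-dimensional. □

**Proof of Proposition 1**: (a)⇒(b). We prove this, by induction on $e$, for any element

$$u=\sum_{k\le e}L^k\Big(g_k+h_kf_0+\sum_ic_{k,i}w_{i,0}\Big),\qquad g_k,h_k,c_{k,i}\in C^\infty(X),$$

with the finiteness property in (a). The coefficient of $w_{i,e}$ is $c_{e,i}$, so $c_{e,i}=0$. By Lemma 2, $h_e=\partial_eu$ is $q'$-finite for each $q'$. By Lemma 4 it lies in a cascade space.

Subtract $L^e(h_ef_0)$, which is finite for every model by the next paragraph. If $e\ge1$, writing $L^eg_e=L^{e-1}(Lg_e)$ lowers $e$. If $e=0$, apply Lemma 4 to $g_0$.

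(b)⇒(c). For a cascade space $V$ and an integer $d$, put

$$\mathcal C=\operatorname{span}\{h\,f_{j_1}\cdots f_{j_l}:\ h\in V_k,\ k+l\le d\}. \tag{3.3}$$

By (2.6), $L\mathcal C\subset\mathcal C$. The image of $\mathcal C$ in every $\mathcal O_q$ is finite-dimensional, and the expression in (b) lies in $\mathcal C$ for large $d$.

The implication (c)⇒(a) is immediate. □

## Spectral lines of a cascade

Let $M(q)$ be the $\mathbb R[\sigma]$-module of rows $v$ for which $v(L)y$ is $q$-finite, and let $M=\bigcap_qM(q)$. These modules are saturated: if they contain $Pv$ with $P\ne0$, they contain $v$. Two nested saturated modules of equal rank coincide.

Fix a basis $v^1,\dots,v^\ell$ of $M$. By Proposition 1, we can fix a cascade space $V$ with $1\in V_0$, and an integer $d\ge1$, such that (3.3) contains all $\eta_i=v^i(L)y$. Let $\Sigma$ be the set of eigenvalues of $L_F$ on $V$.

For $\lambda=(\lambda_1,\dots,\lambda_r)$, introduce amplitude variables $a_1,\dots,a_r$. Let $W(\lambda)$ be the span of the products $ha^\alpha$ with $h\in V_k$ and $k+|\alpha|\le d$, complexified if necessary. Define

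$$La_i=\lambda_ia_i,\qquad Lh=L_Fh+\Big(\sum_ia_i\Big)L_Gh.$$

The substitution $f_j\mapsto\sum_i\lambda_i^ja_i$ maps $\mathcal C$ to $W(\lambda)$ and commutes with $L$. If $q$ has the distinct roots $\lambda_1,\dots,\lambda_r$, the kernel of this map is $\mathcal C\cap I_q$. On $W(\lambda)$ the operator $L$ is block triangular, with eigenvalues of the form $\mu+\alpha\cdot\lambda$, $\mu\in\Sigma$.

Let $W$ be the same construction with $d$ indeterminates $\theta_1,\dots,\theta_d$ in place of $\lambda$. It is a free $\mathbb R[\theta]$-module of finite rank. The characteristic polynomial $\chi$ of $L$ on $W$ is a product of factors $\sigma-\mu-\alpha\cdot\theta$. The *lines* of $u\in\mathcal C$ are the pairs $(\mu,\alpha)$, with multiplicity, that occur in the minimal polynomial of its image in $W$.

**Lemma 5:** *Let $u\in\mathcal C$, and let $q$ be any model, with roots $\lambda_1,\dots,\lambda_r$. Then $P_{u,q}(L)u\in I_q$, where*

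$$P_{u,q}(\sigma)=\prod_{\text{lines }(\mu,\alpha)}\ \prod_{\iota:\,\operatorname{supp}\alpha\to\{1,\dots,r\}}\Big(\sigma-\mu-\sum_j\alpha_j\lambda_{\iota(j)}\Big).$$

**Proof**: The polynomial is real, by conjugation symmetry. Suppose first that the roots are distinct. An element of $W(\lambda)$ has degree at most $d$ in the amplitudes, so it is zero if it vanishes whenever at most $d$ amplitudes are nonzero. Each such restriction is a specialization of $W$, with any surplus $\theta_j$ given the value $\lambda_1$ and zero amplitude. The specialized minimal polynomial of $u$ divides $P_{u,q}$. Repeated roots follow by continuity. □

## Polynomial faults and slow faults

**Proposition 2:** *The following are equivalent.*

*(a) The model $\sigma^r$ is estimable for every $r$.*

*(b) There are $v\in M$ and $\zeta\in\mathbb R[\sigma]$, with $\zeta(0)\ne0$, such that every line of $u=v(L)y-\zeta(L)f_0$ has $\mu\ne0$.*

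*(c) For some $\varepsilon>0$, every model of every order with all roots in $|\lambda|<\varepsilon$ is estimable.*

*When these hold, a model is estimable whenever each of its roots satisfies*

$$\zeta(\lambda_i)\ne0,\qquad \lambda_i\ne\mu+\lambda_{i_1}+\dots+\lambda_{i_k} \tag{3.4}$$

*for all $\mu\in\Sigma\setminus\{0\}$, $0\le k\le d$ and indices $i_1,\dots,i_k$.*

**Proof**: i) *Necessity of (b).* Assume (a). The modules $M(\sigma^r)$ decrease and are saturated, so they become constant. By Proposition 1 their final value is $M$. For large $r$, a solution $v_r$ of (2.5) for $\sigma^r$ therefore lies in $M$.

Let $\mathcal N\subset\mathcal C$ be the $\mathbb R[\sigma]$-module generated by $f_0,\eta_1,\dots,\eta_\ell$, with $\sigma$ acting as $L$. Put $u_r=v_r(L)y-f_0\in\mathcal N$. Every monomial of $u_r$ contains some $f_j$ with $j\ge r$. So its image in $W$ has no terms of degree below $r$ in $\theta$.

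Write $\chi=\chi_0\chi_1$, where $\chi_0$ collects the factors with $\mu=0$. Since $\chi_0$ is homogeneous in $(\sigma,\theta)$, the module $\Gamma=W[\sigma]/\chi_0W[\sigma]$ is graded by total degree in these variables. Define

$$\Psi:\mathcal N\to\Gamma,\qquad \Psi(u)=\operatorname{adj}(\sigma I-L)\,u.$$

The identity $\operatorname{adj}(\sigma I-L)(\sigma I-L)=\chi I$ gives $\Psi(Lu)=\sigma\Psi(u)$.

Let $\Gamma'$ be the $\mathbb R[\sigma]$-module generated by the finitely many homogeneous parts of $\Psi(f_0)$ and the $\Psi(\eta_i)$, and let $c$ bound their degrees. The element $\Psi(u_r)\in\Gamma'$ has no terms of degree below $r$, so it lies in $\sigma^{r-c}\Gamma'$.

By the Artin–Rees lemma (Atiyah & Macdonald, 1969, Ch. 10), any submodule $S$ of a finitely generated $\mathbb R[\sigma]$-module $\Gamma'$ satisfies $S\cap\sigma^k\Gamma'\subset\sigma S$ for large $k$. Take $S=\Psi(\mathcal N)$. For large $r$ we obtain $u'\in\mathcal N$ with $\Psi(u_r-Lu')=0$.

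The element $u=u_r-Lu'$ has the form $v(L)y-\zeta(L)f_0$ with $v\in M$ and $\zeta(0)=1$. Moreover, $\operatorname{adj}(\sigma I-L)u=\chi_0g$ for some $g\in W[\sigma]$. Multiplying by $\sigma I-L$ and cancelling $\chi_0$ gives $\chi_1u=(\sigma I-L)g$. Substituting $L$ for $\sigma$ gives $\chi_1(L)u=0$ in $W$, which proves (b).

ii) *Sufficiency.* Assume (b), and put $P=P_{u,q}$. By Lemma 5, $(Pv)(L)y=(P\zeta)(L)f_0$ in $\mathcal O_q$. Under (3.4), $P\zeta$ is coprime to $q$, so

$$v_q=\big((P\zeta)^{-1}\bmod q\big)\,P\,v \tag{3.5}$$

solves (2.5). Condition (3.4) holds for all models with roots in $|\lambda|<\varepsilon$, provided that $\zeta$ has no zero there and $(d+1)\varepsilon\le|\mu|$ for all nonzero $\mu\in\Sigma$. This proves (c), which implies (a). □

*Remark 3.1*: Under Proposition 2, the model $\sigma^2+\omega^2$ satisfies (3.4) for all but finitely many $\omega$. Suppose also that every trajectory with $f=w=0$ converges to a point of $X$. Evaluating eigenfunctions of $L_F$ along trajectories shows that every nonzero $\mu\in\Sigma$ has negative real part. Then every model with roots on the imaginary axis that avoids the zeros of $\zeta$ is estimable, as for a linear plant.

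## Generic fault models

**Proposition 3:** *For each order $r$, either almost every model is estimable or almost none is. The following are equivalent.*

*(a) The estimable models of order $n+p+1$ have positive measure.*

*(b) For all but countably many real $\lambda$, equation (2.5) for $q=\sigma-\lambda$ has a solution in $M$.*

*(c) Almost every model of every order is estimable.*

**Proof**: Let $M_k$ be the submodule of those $v\in M$ for which every line of $v(L)y$ has $|\operatorname{supp}\alpha|\le k$. Thus $M_d=M$.

Fix a bound on $\deg v$. Only finitely many functions of $x$ then occur in $v(L)y$. So the equations $v(L)y=f_0$ and $v(L)y=0$ in $\mathcal O_q$, with or without the constraint $v\in M_k$, are finite linear systems whose entries are polynomials in the coefficients of $q$.

Let $\Bbbk\subset\mathbb R$ be a countable field containing the coefficients of all these polynomials and the real and imaginary parts of the elements of $\Sigma$. Call $q$ *generic* if its coefficients, or equivalently its roots, are algebraically independent over $\Bbbk$. Almost every model is generic, and a minor vanishes at a generic model only if it vanishes identically.

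Solvability and least degrees of solutions are therefore the same for all generic models of one order. This proves the first assertion and allows us to work with real roots. The rank of $M(q)$ equals that of $\{v:v(L)y\in I_q\}$, which is determined by the dimensions of the solution spaces above. So it has one value $\rho_r$ for all generic models of order $r$.

(a)⇒(b). Let $\Lambda\subset\mathbb R$ be infinite and algebraically independent over $\Bbbk$. For finite $S\subset\Lambda$, let $q_S$ have root set $S$. Suppose $\rho_r=\rho_{r+1}$ for some $r\ge n+1$. Then $M(q_S)=M(q_{S'})$ whenever $S\subset S'$ have sizes $r$ and $r+1$. Exchanging one root at a time shows that all these modules coincide.

Their elements satisfy Proposition 1(a), with root sets of sizes $r-1$, $r$ and $r+1$. Hence $\rho_r=\operatorname{rank}M$. The sequence $p\ge\rho_{n+1}\ge\rho_{n+2}\ge\cdots$ thus decreases strictly until it reaches $\operatorname{rank}M$, and

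$$M(q)=M\quad\text{for generic }q\text{ of order at least }n+p+1. \tag{3.6}$$

Every real $\lambda$ transcendental over $\Bbbk$ is a root of a generic model of order $n+p+1$. A solution of (2.5) for that model lies in $M$ and also solves (2.5) for $\sigma-\lambda$.

(b)⇒(c). Let $\kappa\ge1$ be the least integer such that generic first-order models have solutions in $M_\kappa$, and let $e_0$ be the least degree of such a solution. Take a generic $q$ with real roots $\lambda_1,\dots,\lambda_r$. For each $\sigma-\lambda_i$, choose such a solution $v_i$ and put $u_i=v_i(L)y$.

In $W(\lambda)$, the element $u_i-a_i$ lies in the span of the $ha^\alpha$ with $\alpha_j>0$ for some $j\ne i$. This span is $L$-invariant, and by genericity $L-\lambda_i$ is invertible on it. By Lemma 5, $(\sigma-\lambda_i)P_{u_i,q}$ annihilates $u_i-a_i$. So does the polynomial $P_i$ obtained by deleting all factors $\sigma-\lambda_i$.

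Hence $P_i(L)u_i=P_i(\lambda_i)a_i$, and $v=\sum_iP_iv_i/P_i(\lambda_i)$ solves (2.5). Counting the factors in Lemma 5 gives

$$e(q)\le e_0+(\operatorname{rank}W)\,r^\kappa. \tag{3.7}$$

The implication (c)⇒(a) is immediate. □

The next proposition shows that no other way of combining the sensors improves the exponent in (3.7).

**Proposition 4:** *Under the equivalent conditions of Proposition 3, there are constants $c_1,c_2>0$ such that, for every $r$ and almost every model $q$ of order $r$,*

$$c_1r^\kappa\le r+s(q)\le c_2r^\kappa.$$

**Proof**: By Lemma 1 and (3.7), only the lower bound for $\kappa\ge2$ and large $r$ remains. Let $q$ be generic with real roots $\lambda$, and let $v$ solve (2.5) with degree $e$. By (3.6), $v\in M$. It also solves (2.5) for the first-order factors of $q$, so $v\notin M_{\kappa-1}$. Thus $u=v(L)y$ has a line $(\mu,\alpha)$ with $k=|\operatorname{supp}\alpha|\ge\kappa$. Let $m_0$ be the multiplicity of its factor in $\chi$.

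Write $v=\sum\gamma_iv^i$. Since $M$ is saturated, it is a direct summand, so $\deg\gamma_i\le e+c_0$ for a constant $c_0$ depending only on the plant. Put

$$g(\sigma,\theta)=\sum_i\gamma_i(\sigma)\operatorname{adj}(\sigma I-L)\eta_i.$$

Then $g/\chi$ differs by a polynomial from $(\sigma I-L)^{-1}u$, whose reduced denominator is the minimal polynomial of $u$. Consider the equations

$$\frac{\partial^jg}{\partial\sigma^j}(\mu+\alpha\cdot\theta,\theta)=0,\qquad 0\le j<m_0. \tag{3.8}$$

They do not all hold identically in $\theta$, because $(\mu,\alpha)$ is a line of $u$. They do hold at $\theta=(\lambda_{i_1},\dots,\lambda_{i_d})$ for any distinct indices. Indeed, there $u$ is the sum of the amplitudes, so its resolvent has poles only at the $\theta_i$, and these differ from $\mu+\alpha\cdot\theta$ by genericity.

These sampled equations form a linear system in the coefficients of the $\gamma_i$, with entries polynomial in $\lambda$. Since $e(q)$ is the same for all generic models of order $r$, we may choose $\lambda$ so that this system has maximal rank for every $e$ and $(\mu,\alpha)$. It follows that for *no* list $\lambda'\in\mathbb R^r$ do the sampled equations force (3.8) identically. We now construct such a list when $e$ is small.

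Number the variables so that $\operatorname{supp}\alpha=\{1,\dots,k\}$, and use the coordinates $\tau=\alpha\cdot\theta,\theta_2,\dots,\theta_d$. For an integer $c\geq1$ depending only on the plant, the left sides of (3.8) have degree at most $e+c$ in $\tau$ and at most $c$ in each other coordinate. Let $N=\lfloor r/(d(2dc+1))\rfloor$. Include in $\lambda'$, with repetitions allowed:

- for each $i\le k$, the numbers $(jN^{i-1}+b)/\alpha_i$ with integers $0\le j<N$ and $|b|\le dc$;
- for each $k<i\le d$, the numbers $0,\dots,c$.

This uses at most $r$ entries, and the rest are arbitrary. Given $\tau\in\{0,\dots,N^k-1\}$, use its base-$N$ digits as the values of $j$. Choose $b_2,\dots,b_k$ and $\theta_{k+1},\dots,\theta_d$ freely in $\{0,\dots,c\}$, and set $b_1=-b_2-\dots-b_k$.

For each of these $N^k$ values of $\tau$, the samples contain a grid of side $c+1$ in the remaining coordinates. They force (3.8) identically if $N^k>e+c$. Therefore $e+c\ge N^k\ge N^\kappa$, which gives the lower bound. □

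*Remark 3.2*: Every exponent occurs. For $\dot x=-x+f$, $y=x+x^\kappa$ with $\kappa\ge2$, and generic $q$, equation (2.5) is an interpolation problem. It requires $v(\lambda_i)=1+\lambda_i$, and requires $v$ to vanish at $-1$ and at the $\binom{r+\kappa}{\kappa}$ exponents of $x(t)^\kappa$. This plant has no generator for steps, since $v(0)(f+f^\kappa)=f$ is impossible. So the conditions of Proposition 2, which imply those of Proposition 3, are strictly stronger.

## Plants whose whole state is excited by the disturbances

Suppose $X$ is connected and the Lie algebra generated by the fields $\operatorname{ad}_F^kE_i$ has rank $n$ on a dense set. By (2.6), this algebra annihilates every cascade space, so cascade spaces contain only constants.

Under the conditions of Proposition 2 or 3, some $v\in M$ solves (2.5) for some model. Proposition 1(b) then gives

$$v(d/dt)\,y=\zeta(d/dt)\,f,\qquad\zeta\ne0,$$

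for *every* smooth fault and disturbance. The constant term vanishes because of (2.5). For a Hurwitz $P$ of large enough degree, the filter $v/P$ responds to arbitrary faults through the fixed transfer function $\zeta/P$. For these plants, accommodating many fault models thus forces a parity relation that needs no fault model.

## Limits of the results

No finite number of polynomial degrees suffices in Proposition 2. In Proposition 3, a single model cannot replace a set of positive measure, and the test order must depend on both $n$ and $p$.

**Proposition 5:**

*(a) For any model $q_*$, there is an analytic plant with $n=2$, $p=1$ whose estimable models are exactly the divisors of $q_*$.*

*(b) For each $p\ge2$, there is a plant with $n=1$ for which every model of order $p-1$, and almost no model of order $p$, is estimable.*

*(c) For each $k\ge1$, there is a bilinear plant with $p=1$ for which almost every model of order $k$, and almost no model of order $k+1$, is estimable.*

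**Proof**: (a) Let $q_*$ have order $r$ and roots $\lambda_j$. Take $\omega>2\max|\lambda_j|$, $\beta(x_1)=1/(2+\cos\omega x_1)$ and $b=q_*(-d/dx_1)\beta$. Consider

$$\dot x_1=1,\qquad\dot x_2=b(x_1)f,\qquad y=f+\cos\big((r+1)\omega x_1\big)\,\beta(x_1)^{-r}x_2.$$

Integration by parts gives $bf=\beta\,q_*(d/dt)f+\dot S$, where $S$ is bilinear in the derivatives of $\beta$ and $f$ of orders below $r$.

If $f$ solves $q_*$, then $x_2-S$ is constant. Both $\beta^{-r}$ and the $\beta^{-r}\beta^{(j)}$, $j<r$, are trigonometric polynomials of degree at most $r$. So $y-f$ is annihilated by a fixed polynomial with roots among $\mathrm ik\omega$ and $\mathrm ik\omega+\lambda_j$, $1\le|k|\le2r+1$. This polynomial is coprime to $q_*$, so $q_*$ is estimable.

Conversely, let $f$ solve an estimable model $q$. By (2.5), $y(t)$ is an exponential polynomial, so $x_2(t)$ extends meromorphically to $\mathbb C$. Its derivative has no residues. Hence $q_*(d/dt)f$ vanishes at each of the simple poles of $\beta(x_1(0)+t)$. Varying $x_1(0)$ gives $q_*(d/dt)f=0$, so $q$ divides $q_*$.

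(b) Let $\dot x=1$ and $g=e^{-x^2}$. Take $y_j=g^{(j-1)}(x)f$ for $j<p$, and $y_p=f+g^{(p-1)}(x)f$. For $q$ of order $p-1$, put $v_j=(-1)^{j-1}q^{(j-1)}/(j-1)!$. The Leibniz rule gives $v(L)y=g\,q(L)f_0+(-1)^{p-1}f_0$, so $q$ is estimable.

Since $1,g,g',\dots$ are linearly independent, (2.5) forces $\sum_jv_j(\sigma)(\sigma-\lambda)^{j-1}=0$ for each root $\lambda$ of the model. With $p$ distinct roots this gives $v=0$, which is impossible.

(c) Following the modulating-function idea (Shinbrot, 1957), put

$$\Delta(\tau,t)=\det\Big[\int_\tau^t(t-\xi)^{k+i}(\xi-\tau)^kf^{(j)}(\xi)\,d\xi\Big]_{i,j=0}^k.$$

After integration by parts, $\Delta$ is a polynomial in $t-\tau$ and finitely many moments $\int_\tau^t(t-\xi)^jf(\xi)\,d\xi$. The monomials of bounded degree in these quantities satisfy a system $\dot x=(A_0+fA_1)x$ with $A_0,A_1$ strictly triangular. Thus $\Delta=c\,\Phi(t,\tau)b$, where $\Phi$ is its transition matrix and $b,c$ are constant. For the plant $\dot x=(A_0-I+fA_1)x+bw$, $y=f+cx$, we obtain

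$$y=f+e^{-t}c\,\Phi(t,0)x(0)+\int_0^te^{\tau-t}\Delta(\tau,t)w(\tau)\,d\tau.$$

For a model of order $k$, the columns defining $\Delta$ are dependent, so $\Delta=0$. Then $y-f$ is annihilated by a polynomial whose roots are $-1$ plus sums of boundedly many roots of $q$. It is coprime to almost every $q$.

Now let $f$ be a sum of $k+1$ real exponentials with distinct rates. The matrix defining $\Delta$ is the product of a matrix of weighted moments of these exponentials and a Vandermonde matrix. The first factor is nonsingular: a nonzero combination of the exponentials has at most $k$ real zeros, so it cannot be orthogonal to all polynomials of degree at most $k$ under a positive weight. Hence $\Delta\ne0$, and $y$ depends on $w$.

With one sensor, however, (2.5) would make $y$ a $q$-finite signal, independent of $w$. So an open set of models of order $k+1$ is not estimable, and Proposition 3 completes the proof. □

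# 4. Application: A dosing fault in a reactor with a deactivating catalyst

Consider an isothermal stirred tank with dilution rate $\delta$ and reactants in excess. The reaction rate is proportional to the catalyst activity $\varphi$, and is of second order in a dissolved promoter Z that is not consumed. The fault is an error in the promoter feed concentration. A single absorbance sensor responds to both Z and the product P:

$$\dot c_Z=\delta(c_{in}+f-c_Z),\qquad\dot\varphi=-k_d\varphi,\qquad\dot c_P=-\delta c_P+k_r\varphi c_Z^2,$$

$$y=c_Z-c_{in}+\gamma c_P.$$

All parameters are positive. The functions $1,c_Z,\varphi,\varphi c_Z,\varphi c_Z^2,c_P$ span a cascade space, and

$$(L+\delta)y=\delta f_0+\gamma k_r\varphi c_Z^2. \tag{4.1}$$

The last term has the exponents

$$-k_d+\rho+\rho',\qquad\rho,\rho'\in\{0,-\delta,\lambda_1,\dots,\lambda_r\}. \tag{4.2}$$

So Proposition 2(b) holds with $v=\sigma+\delta$ and $\zeta=\delta$. Every model with roots on the imaginary axis is estimable, including any finite combination of bias, polynomial drift and oscillations. For a step, (3.5) gives

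$$v_q=\frac{(\sigma+\delta)P(\sigma)}{\delta P(0)},\qquad P=(\sigma+k_d)(\sigma+k_d+\delta)(\sigma+k_d+2\delta),$$

where $P_{u,q}$ has been replaced by the minimal annihilator of the last term in (4.1).

For a generic model of order $r$, setting $\varphi=f=0$ shows that any solution of (2.5) has the form $(\sigma+\delta)\tilde v$. By (4.1), $\tilde v$ must vanish at the $\binom{r+3}2$ distinct numbers (4.2) and equal $1/\delta$ at the roots of $q$. Therefore

$$\binom{r+3}2+1\le e(q)\le\binom{r+3}2+r,$$

and $\kappa=2$. The scheme can be redesigned for all these models, but no single linear filter serves them all.

The oxidation reactor of Venkateswaran & Kravaris (2025) behaves differently. In their notation, its analytical sensor fault $f_1$ satisfies

$$\Big(\frac d{dt}+\frac FV\Big)\Big(y_1'+\frac{\rho c_p}{(-\Delta H_R)}y_2'\Big)+\frac{UA}{(-\Delta H_R)V}(y_2'-y_3')=\Big(\frac d{dt}+\frac FV\Big)f_1$$

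for every fault signal. This is Proposition 2(b) with $u=0$, so their first-order ramp estimator is exact for faults of any shape.

# 5. Conclusions

For smooth plants affine in a scalar fault and in the disturbances, the fault models that admit exact linear residual generators are strongly linked. Polynomial faults of all degrees are estimable exactly when all sufficiently slow models are. Generic estimability at order $n+p+1$ implies generic estimability at every order, and the least combined order then grows like $r^\kappa$ for an integer $\kappa$ determined by the plant. In both cases the generators can be built from one triangular bilinear subsystem.

These conditions are structural, and they do not provide an algorithm for finding that subsystem. The test order cannot be less than $p$ or independent of $n$, but its exact value is not determined here. Generators with nonlinear output injection are not covered.
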